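# A SHORT PROOF OF THE BECK–TEBOULLE SMOOTHING THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beck and Teboulle proved that if a smoothable term of a convex objective is replaced by a suitable smooth approximation, then any fast first order method returns an $\varepsilon$-optimal point within an explicit number of iterations. This number is $O(\varepsilon^{-1})$ when the constant of the method stays bounded. We give a shorter proof with the same hypotheses, smoothing parameter, and constants. A difference of two squares shows that the prescribed parameter divides $\varepsilon$ exactly between the smoothing error and the optimization error. No auxiliary minimization is performed and no quadratic inequality is solved. We also show that the underlying error estimate is exact in the worst case allowed by the definitions.

**Key words.** nonsmooth convex minimization, smoothable functions, partial smoothing, fast first order methods, iteration complexity

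**AMS subject classifications.** 90C25, 90C30

## 1. Introduction.

Running a fast gradient method on a smooth approximation of a nonsmooth convex function produces two errors. One comes from changing the objective, and the other from stopping after finitely many steps. A finer approximation reduces the first but slows the decay of the second. Nesterov [5] balanced the two for functions with an explicit max-structure and obtained an $O(1/\varepsilon)$ iteration bound. Beck and Teboulle [4] extended this principle to every smoothable function and every method with an $O(1/k^2)$ guarantee, while allowing part of the objective to remain nonsmooth. Their framework has since been used in restart schemes [1, 7] and has motivated the study of optimal smoothings [6].

This note concerns their main result, [4, Theorem 3.1]. Its proof starts from a bound on the sum of the two errors. It minimizes this bound over the smoothing parameter for a fixed iteration count, substitutes the minimizer, solves a quadratic inequality for the count, and substitutes back to recover the parameter. The textbook treatment [2, section 10.8] follows the same route. A familiar shortcut is to allot $\varepsilon/2$ to each error. However, this changes the parameter and does not always give the stated bound; see Example 4.1.

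Our observation is that the parameter of [4] already describes a split of $\varepsilon$, in general an uneven one. There are explicit positive numbers $a,b,t$ with $at+bt=\varepsilon$ such that the smoothing error is at most $at$ and the Lipschitz constant of the smoothed gradient is $b/t$. Once the method has reduced its error to $t^2$ times that constant, the total error is at most $bt+at$.

The bound on the sum of the two errors, the formula for the parameter, and the elementary relaxation of the iteration count all come from [4], whose argument in turn extends that of [5, Theorem 3]. Our contribution is to replace the intervening calculation by the single identity (3.4), which we have not seen used for this purpose. The proof relies on no outside result.

Section 2 gives the setting, and section 3 contains the theorem and its complete proof. Section 4, which is not needed for the proof, examines sharpness.

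### 1.1. Notation.

We work in a finite-dimensional space $\mathbb E$ with an arbitrary norm, and gradients are measured in the dual norm. A Lipschitz constant means any valid one, not necessarily the least. The indicator function of a set $X$ is $\delta_X$.

## 2. Smoothable functions and fast methods.

We recall the two notions introduced in [4].

**Definition 2.1** (smoothable function). *Let $\alpha,\beta>0$ and $K\ge0$. A closed proper convex function $g$ is $(\alpha,\beta,K)$-smoothable over a convex set $X\subseteq\operatorname{dom}g$ if there are reals $\beta_1,\beta_2$ with $\beta_1+\beta_2=\beta$ and continuously differentiable convex functions $g_\mu:\mathbb E\to\mathbb R$, one for each $\mu>0$, such that*

(i) *$g-\beta_1\mu\le g_\mu\le g+\beta_2\mu$ on $X$;*

(ii) *$\nabla g_\mu$ is Lipschitz on $X$ with constant $K+\alpha/\mu$.*

**Definition 2.2** (fast method). *Let $h$ be a closed proper convex function, subdifferentiable on its domain. Let $F$ be convex with an $L_F$-Lipschitz gradient on that domain, and suppose that $F+h$ has a minimizer $\mathbf x^*$. A method for minimizing $F+h$ is fast with constant $\Lambda\in(0,\infty)$ if its iterates satisfy*

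$$
(F+h)(\mathbf x_k)-(F+h)(\mathbf x^*)\le\frac{L_F\Lambda}{k^2},\qquad k\ge1.
$$

*The constant $\Lambda$ may depend on $\mathbf x_0$ and $\mathbf x^*$.*

The standard example is FISTA [3] in a Euclidean space, where the constant is $2\|\mathbf x_0-\mathbf x^*\|^2$.

Now let $h$ be as in Definition 2.2 and put $X=\operatorname{dom}h$. Let $f$ be convex with an $L_f$-Lipschitz gradient on $X$, and let $g$ be $(\alpha,\beta,K)$-smoothable over $X$. The original problem and its partially smoothed version are

$$
\begin{aligned}
&(G) & H^*&=\inf_{\mathbf x\in X}\{H(\mathbf x)\equiv f(\mathbf x)+g(\mathbf x)+h(\mathbf x)\},\\
&(G_\mu) & H_\mu^*&=\inf_{\mathbf x\in X}\{H_\mu(\mathbf x)\equiv f(\mathbf x)+g_\mu(\mathbf x)+h(\mathbf x)\}.
\end{aligned}
$$

We write $L:=L_f+K\ge0$. Applying a fast method to $(G_\mu)$ means taking $F=f+g_\mu$ and $L_F=L+\alpha/\mu$ in Definition 2.2. In particular, $(G_\mu)$ is assumed to have a minimizer, as in [4], and the iterates $\mathbf x_k$, $k\ge1$, lie in $X$.

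## 3. The complexity of the smoothing-based method.

**Theorem 3.1** (Beck and Teboulle [4]). *In the setting of section 2, let $\varepsilon>0$ and*

$$
\mu=\sqrt{\frac{\alpha}{\beta}}\;\frac{\varepsilon}{\sqrt{\alpha\beta}+\sqrt{\alpha\beta+L\varepsilon}}. \tag{3.1}
$$

*Let $\{\mathbf x_k\}$ be the iterates of a fast method with constant $\Lambda$ applied to $(G_\mu)$. Then $H(\mathbf x_k)-H^*\le\varepsilon$ whenever*

$$
k\ge\frac{2\sqrt{\alpha\beta\Lambda}}{\varepsilon}+\sqrt{\frac{L\Lambda}{\varepsilon}}. \tag{3.2}
$$

*Proof.* By Definition 2.1(i), $H(\mathbf x_k)\le H_\mu(\mathbf x_k)+\beta_1\mu$ and $H_\mu^*\le H^*+\beta_2\mu$. Definition 2.2 therefore gives

$$
H(\mathbf x_k)-H^*\le\Big(L+\frac\alpha\mu\Big)\frac{\Lambda}{k^2}+\beta\mu. \tag{3.3}
$$

Put $a=\sqrt{\alpha\beta}$, $b=\sqrt{a^2+L\varepsilon}$, and $t=\varepsilon/(a+b)$. Then (3.1) reads $\mu=t\sqrt{\alpha/\beta}$, so $\beta\mu=at$ and

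$$
\Big(L+\frac\alpha\mu\Big)t=\frac{b^2-a^2}{a+b}+a=b. \tag{3.4}
$$

Since $b\le a+\sqrt{L\varepsilon}$, condition (3.2) implies $k\ge\sqrt\Lambda\,(a+b)/\varepsilon$, that is, $\Lambda/k^2\le t^2$. Hence the right-hand side of (3.3) is at most $bt+at=\varepsilon$. □

*Remark* 3.1. The proof works with one value of $\mu$ throughout and treats all admissible $k$ at once. It never divides by $L$, so the case $L=0$ needs no separate attention. It also uses (3.2) only through the weaker condition

$$
k\ge k_*:=\frac{\sqrt\Lambda}{t}, \tag{3.5}
$$

and so it recovers the sharper intermediate bound [4, (3.11)] as well.

*Remark* 3.2. To read (3.2) as $O(1/\varepsilon)$, one needs $\Lambda$ to stay bounded as $\varepsilon\to0$, although it may depend on a minimizer $\mathbf x_\mu^*$ of $(G_\mu)$. The level set argument of [2, section 10.8] applies here. Since $a\le b$, we have $\beta\mu=at\le\varepsilon/2$, and Definition 2.1(i) gives $H(\mathbf x_\mu^*)\le H^*+\varepsilon/2$. Thus, if $H$ has bounded level sets and $\mathbf x_0$ is fixed, a constant such as $2\|\mathbf x_0-\mathbf x_\mu^*\|^2$ is bounded for $0<\varepsilon\le1$.

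## 4. Is the uneven split necessary?

We now show that the definitions allow no improvement of (3.3) or (3.5). Fix $\alpha,\beta,\Lambda,\varepsilon>0$ and $K,L_f\ge0$, and keep the notation $a,b,t,k_*$. For an arbitrary $\mu>0$, denote the right-hand side of (3.3) by $e(\mu,k)$.

**Proposition 4.1.** *Let $\mu>0$ and let $k\ge1$ be an integer.*

(a) *There are an instance of $(G)$ on $\mathbb R$ with the given constants, and a sequence satisfying Definition 2.2 for $(G_\mu)$, such that $H(x_k)-H^*=e(\mu,k)$.*

(b) *If $e(\mu,k)\le\varepsilon$, then $k\ge k_*$. If in addition $k=k_*$, then $\mu$ is given by* (3.1).

*Proof.* (a) Let $\eta=(L+\alpha/\mu)\Lambda/k^2$ and $X=[0,1]$, and take

$$
f\equiv0,\qquad g(x)=\beta\mu x,\qquad h(x)=\eta x+\delta_X(x).
$$

Choose $g_\mu\equiv0$, and $g_\nu=g$ for $\nu\ne\mu$. All gradients are constant, and Definition 2.1 holds with $\beta_1=\beta$ and $\beta_2=0$. On $X$ we have $H_\mu(x)=\eta x$ and $H(x)=(\eta+\beta\mu)x$, so $H_\mu^*=H^*=0$. Set $x_0=1$ and $x_j=\min\{1,k^2/j^2\}$ for $j\ge1$. Then

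$$
H_\mu(x_j)\le\frac{\eta k^2}{j^2}=\Big(L+\frac\alpha\mu\Big)\frac{\Lambda}{j^2},
$$

as Definition 2.2 requires, while $H(x_k)=\eta+\beta\mu=e(\mu,k)$.

(b) Put $\tau=\sqrt\Lambda/k$. By the arithmetic-geometric mean inequality,

$$
e(\mu,k)=L\tau^2+\frac{\alpha\tau^2}{\mu}+\beta\mu\ge L\tau^2+2a\tau,
$$

with equality only for $\mu=\tau\sqrt{\alpha/\beta}$. The last expression is strictly increasing in $\tau>0$, and it equals $\varepsilon$ at $\tau=t$ because $Lt=b-a$. Thus $e(\mu,k)\le\varepsilon$ forces $\tau\le t$, that is, $k\ge k_*$. If $\tau=t$, the displayed inequality must be an equality, which gives (3.1). □

Part (b) is essentially the minimization carried out in [4]. That step explains why (3.1) is the best choice, but Theorem 3.1 does not require it. Part (a) concerns only what follows from Definitions 2.1 and 2.2. It is not an oracle lower bound, and a particular method may do better.

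*Example* 4.1 (the even split). Allotting $\varepsilon/2$ to each error means taking $\mu=\varepsilon/(2\beta)$. Let $\alpha=\beta=\Lambda=\varepsilon=1$ and $L=100$. Then $k=12$ satisfies (3.2), but

$$
e\big(\tfrac12,12\big)=\frac{102}{144}+\frac12>1.
$$

By Proposition 4.1(a), Theorem 3.1 becomes false if (3.1) is replaced by the even split.
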